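# A Short Proof of Higher-Order Orthogonality for a Treatment Effect Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Leung, Yan and Wu (2021) constructed a $k^{th}$-order orthogonal score for the average treatment effect. They prove its orthogonality by computing mixed derivatives case by case and solving a triangular system. We prove the same theorem, for the same score and all admissible orders, with one binomial expansion. The proof uses no auxiliary lemma and also covers the later version of the theorem, in which the treatment residual may depend on the covariates. It yields an exact formula for the expected score, from which we obtain the bias of the associated estimator and the exact order of orthogonality.

## 1. Introduction

A treatment effect is usually estimated from observational data by first fitting an outcome regression, a propensity score, or both. The errors in these fits pass into the final estimate. Double/debiased machine learning (DML) limits the damage by using a score whose first derivatives in the nuisance parameters have mean zero (Chernozhukov et al. (2018)). Mackey et al. (2018) extend this requirement to all derivatives up to order $k$.

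Huang et al. (2021) construct such a score, for every $k$, in a fully non-linear model with multiple treatments. This is their Theorem 1. Its proof checks the moment condition and sorts the derivatives into three families. It then derives a formula for the mixed derivatives, converts it into $k$ linear equations, and solves them by descending substitution. Huang et al. (2022) treat a version with conditional moments, again by solving for the coefficients of the same ansatz. We know of no other proof.

The score is a polynomial in the two nuisance errors, so its conditional mean can be computed outright. Orthogonality then says that certain monomials are absent. Our goal is to turn this observation into a complete proof.

Section 2 covers notation, earlier work and the model, and Section 3 defines the two conditions on a score. Section 4 states the results and Section 5 works through examples. All proofs are in the Appendix.

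### 1.1. Contributions

1. We give a short proof of the theorem of Huang et al. It needs no derivative formula for the score, no case analysis of multi-indices and no back-substitution. It also shows that their coefficients are the only ones that work.
2. The same computation gives the conditional mean of the score under nuisance errors of any size.
3. We deduce an exact bias formula, a direct proof of consistency, and the exact order of orthogonality.

The score and the orthogonality theorem are due to Huang et al. Their proof is also elementary, and the linear relations among the coefficients are necessarily the same in both proofs. What we simplify is the passage between those relations and orthogonality.

## 2. Background

### 2.1. Notational Conventions

Let $Z$ be the covariates and $D\in\{d^1,\dots,d^n\}$ the treatment. We fix one level $d^i$ and drop the index $i$. Thus $T=1_{\{D=d^i\}}$, the variable $Y$ is the *potential* outcome $Y^i$, and $W=(Y,T,Z)$.

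The true nuisance parameters are $\rho=(g,\pi)$, and a candidate pair is $\varrho=(f,a)$. These are functions of $Z$, and we usually omit the argument. The true causal parameter is $\theta$, and a candidate value is $\vartheta$.

The operator $\mathbb E[\,\cdot\mid Z]$ is integration against the conditional law of $(Y,T)$ given $Z$, so functions of $Z$ act as constants. Conditional identities hold almost surely. Empty sums are zero.

### 2.2. Related Works

For the partially linear model, Mackey et al. (2018) build a second-order orthogonal score from the polynomial $x^r-\mu_r-r\mu_{r-1}x$, where the $\mu_j$ are the conditional moments of the treatment residual. In the notation of Theorem 1 below, this polynomial is $\mu_r(A-1)$ for $k=2$. Jin et al. (2025) reach every order in that model by repeatedly integrating and centering a function of the residual. To prove Theorem 1 through their construction, one would still have to match the resulting polynomial with the coefficients of Huang et al.

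Reading robustness from the expected score is a standard idea. It underlies the double robustness of the estimator of Robins et al. (1994) and the mixed bias property of Rotnitzky et al. (2021). Lipkovitz (2026) derives higher-order orthogonality of a different score from a product form of its bias. Bonhomme et al. (2026) define higher-order orthogonality through the variation of the expected score near the truth. We apply this idea to the score of Huang et al. None of these results is used in our proofs.

### 2.3. Model Setup

We assume that $Y$ and $g(Z)$ are integrable and that

$$
\begin{aligned}
Y&=g(Z)+\xi, &\qquad \mathbb E[\xi\mid T,Z]&=0,\\
T&=\pi(Z)+\nu, &\qquad \mathbb E[\nu\mid Z]&=0 .
\end{aligned}
\tag{1}
$$

The target is $\theta=\mathbb E[g(Z)]$. An average treatment effect is the difference of two such targets. We write

$$
\mu_j=\mathbb E[\nu^j\mid Z],\qquad j\ge 0 .
$$

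Then $\mu_0=1$ and $\mu_1=0$. Also $|\mu_j|\le1$, because $|\nu|\le 1$.

Huang et al. (2021) require the outcome noise to have conditional mean zero both among individuals who receive $d^i$ and among those who do not. This is the condition on $\xi$ in (1). They also impose independence assumptions, which we do not need. One of them is that $\nu$ is independent of $Z$, in which case the $\mu_j$ are the constants $\mathbb E[\nu^j]$ of their statement.

## 3. Moment Condition and Higher-Order Orthogonal Condition

**Definition 1 (Moment Condition).** A score $\psi$ satisfies the moment condition if $\mathbb E[\psi(W,\theta,\rho)]=0$.

**Definition 2 (Higher-Order Orthogonal Condition).** For a pair $\alpha=(\alpha_1,\alpha_2)$ of non-negative integers, put $D^\alpha\psi=\partial_f^{\alpha_1}\partial_a^{\alpha_2}\psi$. The derivatives are taken in the real values $f(Z)$ and $a(Z)$. The score is $k^{th}$-order orthogonal if

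$$
\mathbb E[D^\alpha\psi(W,\theta,\rho)\mid Z]=0
\qquad\text{whenever } 1\le\alpha_1+\alpha_2\le k .
$$

As in Huang et al., the moments $\mu_j$ are held fixed and are not nuisance parameters.

## 4. Theoretical Results

Let $1\le k\le r$ be integers. Given coefficients $b_1,\dots,b_{k-1},b_r$, which may depend on $Z$, define

$$
\psi(W,\vartheta,(f,a))=\vartheta-f-(Y-f)\,A(T,Z;a),
\tag{2}
$$

$$
A(T,Z;a)=b_r(T-a)^r+\sum_{j=1}^{k-1}b_j\big[(T-a)^j-\mu_j\big].
\tag{3}
$$

**Theorem 1.** *Assume (1) and $\mu_r\neq0$ almost surely. The score (2) is $k^{th}$-order orthogonal if and only if $b_r=1/\mu_r$ and, for $q=k-1,\dots,1$,*

$$
b_q=-\sum_{u=1}^{k-1-q}b_{q+u}\binom{q+u}{q}\mu_u-b_r\binom rq\mu_{r-q}.
\tag{4}
$$

*With these coefficients, for all real-valued functions $s,t$ of $Z$,*

$$
\mathbb E\big[\psi(W,\theta,(g+s,\pi-t))\mid Z\big]
=\theta-g+\frac{s}{\mu_r}\sum_{q=k}^{r}\binom rq\mu_{r-q}\,t^q .
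\tag{5}
$$

*The moment condition holds whenever $\psi(W,\theta,\rho)$ is integrable, and in particular whenever $\nu$ is independent of $Z$.*

Theorem 1 of Huang et al. (2021) is the "if" statement for $k\geq 2$ and $\nu$ independent of $Z$. The version with conditional moments is Theorem 1 of Huang et al. (2022). Section 8 compares the statements in detail.

From now on, the coefficients are those of Theorem 1. Identity (5) gives the bias of the estimator in Corollary 2 of Huang et al. (2021). They obtain its consistency from the general theory of Mackey et al. (2018); with (5) it can be proved directly.

**Corollary 2.** *Assume (1), $\mathbb E[Y^2]<\infty$, and $|\mu_r|\ge c$ almost surely for a constant $c>0$. Let $W_1,\dots,W_N$ be i.i.d. copies of $W$. Let a square-integrable $\hat g$ and a $[0,1]$-valued $\hat\pi$ be fitted on an independent sample, and put*

$$
\hat\theta_N=\frac1N\sum_{m=1}^N\Big[\hat g(Z_m)+\big(Y_m-\hat g(Z_m)\big)A(T_m,Z_m;\hat\pi)\Big].
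$$

*Take all expectations and norms conditionally on the training sample. Then*

$$
\theta-\mathbb E[\hat\theta_N]
=\mathbb E\Big[\frac{\hat g-g}{\mu_r}\sum_{q=k}^r\binom rq\mu_{r-q}(\pi-\hat\pi)^q\Big],
\tag{6}
$$

*and, for a constant $C$ depending only on $r$, $k$ and $c$,*

$$
\|\hat\theta_N-\theta\|_2\le\frac{2^r}{c}\,\mathbb E\big[|\hat g-g|\,|\hat\pi-\pi|^k\big]
+\frac{C\,(\|Y\|_2+\|\hat g\|_2)}{\sqrt N}.
\tag{7}
$$

*In particular, $\hat\theta_N$ is consistent if $\|\hat g\|_2=O_P(1)$ and at least one of $\|\hat g-g\|_2$ and $\|\hat\pi-\pi\|_2$ tends to zero in probability.*

This estimator involves the true moments and the potential outcome of every individual. Huang et al. go on to propose a computable version that estimates the moments and resamples residuals. That procedure lies outside their Theorem 1, and we make no claim about it.

Identity (5) also shows where orthogonality stops.

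**Corollary 3.** *Under the assumptions of Theorem 1, the score is $(k+1)^{th}$-order orthogonal if and only if either $r-k=1$, or $r-k$ is odd and $\pi=1/2$ almost surely. It is never $(k+2)^{th}$-order orthogonal.*

## 5. Examples

Table 1 lists the four scores used in the simulations of Huang et al. (2021). Each row can be checked by substituting $x=\nu+t$ and taking the conditional mean.

*Table 1. The weight $A$, with $x=T-a$, and the error term in (5).*

| $(r,k)$ | $A$ | Error term |
|---|---|---|
| $(2,2)$ | $x^2/\mu_2$ | $st^2/\mu_2$ |
| $(3,3)$ | $(x^3-3\mu_2x)/\mu_3$ | $st^3/\mu_3$ |
| $(4,2)$ | $(x^4-4\mu_3x)/\mu_4$ | $s(6\mu_2t^2+t^4)/\mu_4$ |
| $(4,4)$ | $\big(x^4-6\mu_2(x^2-\mu_2)-4\mu_3x\big)/\mu_4$ | $st^4/\mu_4$ |

## 6. Conclusion

The coefficients of Huang et al. are exactly those for which the conditional mean of the weight $A$ is $1+O(t^k)$, where $t$ is the propensity error. In the expected score, the deviation of this mean from $1$ is multiplied by the outcome regression error $s$. The product has no term of degree below $k+1$, and this is the theorem.

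# Appendix

## 7. Proofs

**Proof of Theorem 1.** Condition on $Z$ and let the coefficients be arbitrary. For real $s,t$, put $f=g+s$ and $a=\pi-t$. Then $Y-f=\xi-s$ and $T-a=\nu+t$, so

$$
\psi(W,\theta,(f,a))=\theta-g+s\,(A-1)-\xi A .
$$

The last term has conditional mean zero by (1), because $A$ is a function of $(T,Z)$. Expanding each power $(\nu+t)^j$ in (3) by the binomial theorem therefore gives

$$
\mathbb E[\psi\mid Z]=\theta-g+s\sum_{q=0}^r c_q\,t^q ,
\tag{8}
$$

where

$$
c_0=b_r\mu_r-1,\qquad
c_q=b_r\binom rq\mu_{r-q}+\sum_{j=q}^{k-1}b_j\binom jq\mu_{j-q}\quad(1\le q\le r).
$$

The score is a polynomial in $(s,t)$. By Taylor's formula, its coefficient of $s^{\alpha_1}t^{\alpha_2}$ is $(-1)^{\alpha_2}D^\alpha\psi(W,\theta,\rho)/(\alpha_1!\,\alpha_2!)$, and conditional expectation acts coefficient by coefficient. Hence the score is $k^{th}$-order orthogonal exactly when (8) has no monomial of total degree $1,\dots,k$, that is, when

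$$
c_0=c_1=\dots=c_{k-1}=0 .
$$

The first equation is $b_r=1/\mu_r$. The others are (4), on isolating the term $j=q$ and writing $j=q+u$ in the rest.

For $q\ge k$ the sum in $c_q$ is empty, so (8) becomes (5). Since $Z$ was held fixed, $s$ and $t$ may depend on it. At $s=t=0$ the conditional mean is $\theta-g$, which has mean zero. This gives the moment condition when the score is integrable. If $\nu$ is independent of $Z$, the coefficients are constants, so $A(T,Z;\pi)$ is bounded and integrability holds. ∎

**Proof of Corollary 2.** Condition on the training sample. The difference $\theta-\hat\theta_N$ is the average of the i.i.d. variables $\psi(W_m,\theta,(\hat g,\hat\pi))$.

We have $|b_r|\le1/c$ and $|\mu_j|\le 1$, so (4) bounds every coefficient in terms of $r$, $k$ and $c$. Since $|T-\hat\pi|\le1$, it follows that $|A(T,Z;\hat\pi)|\le C_0$ for some $C_0=C_0(r,k,c)$. Each summand of $\hat\theta_N$ thus has $L^2$ norm at most $C(\|Y\|_2+\|\hat g\|_2)$, where $C=C_0+1$. So the standard deviation of $\hat\theta_N$ is at most the second term of (7).

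Taking $s=\hat g-g$ and $t=\pi-\hat\pi$ in (5) and averaging over $Z$ gives (6). Because $|t|\le1$ and $\sum_q\binom rq\le2^r$, the absolute bias is at most the first term of (7). This proves (7).

Finally, $|t|^k\le|t|$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\big[|\hat g-g|\,|\hat\pi-\pi|^k\big]\le\|\hat g-g\|_2\,\|\hat\pi-\pi\|_2 .
$$

Under the stated conditions both factors are $O_P(1)$, since $\|g\|_2\le\|Y\|_2$, and one of them is $o_P(1)$. The right side of (7) is then $o_P(1)$. By Markov's inequality, for each $\epsilon>0$ the conditional probability that $|\hat\theta_N-\theta|>\epsilon$ is $o_P(1)$. By bounded convergence, the unconditional probability tends to zero. ∎

**Proof of Corollary 3.** Given $Z$, the residual $\nu$ equals $1-\pi$ with probability $\pi$ and $-\pi$ otherwise. Hence

$$
\mu_j=\pi(1-\pi)\big[(1-\pi)^{j-1}-(-\pi)^{j-1}\big],\qquad j\ge1 .
\tag{9}
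$$

The assumption $\mu_r\ne0$ forces $0<\pi<1$. So $\mu_j>0$ for even $j\geq 0$, and $\mu_1=0$. For odd $j\ge3$, we have $\mu_j=0$ exactly when $\pi=1/2$.

The only monomial of degree $k+1$ in (5) is $st^k$, with coefficient $\binom rk\mu_{r-k}/\mu_r$. It vanishes almost surely in exactly the stated cases. In those cases $r-k$ is odd, so $k+1\le r$ and $\mu_{r-k-1}>0$. The coefficient of $st^{k+1}$ is then non-zero, and orthogonality fails at order $k+2$. ∎

## 8. Discussions about the Statement of Theorem 1

The following points show that our statement loses nothing from the original. They are not needed for the proofs above.

**Two indices.** The copy of Huang et al. (2021) that we consulted displays the hypothesis $\mathbb E[\nu^{r+1}]\ne0$, and it has the exponent $j+1$ in place of $j$ in the sum in (3). We follow their proof and their later versions, which use $\mu_r\neq0$ and the exponent $j$. Both corrections are necessary.

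- For $\pi=1/2$ and $r=3$ we have $\mu_4\ne0$ but $\mu_3=0$, so $b_r$ would be undefined.
- With the exponent $j+1$ and $(r,k)=(3,2)$, we would get $\mathbb E[\partial_f\psi\mid Z]=-3\mu_2^2/\mu_3\ne0$ at the truth.

**The index $\alpha=0$.** Definition 2 omits $\alpha=0$, as does the proof of Huang et al. That index is covered by the unconditional moment condition. It cannot be imposed conditionally, because $\mathbb E[\psi(W,\theta,\rho)\mid Z]=\theta-g(Z)$ vanishes only when $g$ is constant.

**The outcome noise.** The condition $\mathbb E[\xi\mid T,Z]=0$ cannot be weakened to $\mathbb E[\xi\mid Z]=0$. For $(r,k)=(2,2)$ we have $\partial_a\psi=2\xi\nu/\mu_2$ at the truth, so orthogonality forces $\mathbb E[\xi\nu\mid Z]=0$. Together with $\mathbb E[\xi\mid Z]=0$, this gives

$$
\mathbb E[\xi T\mid Z]=\mathbb E[\xi(1-T)\mid Z]=0,
$$

which is the condition in (1).

**The treatment noise.** If $\mu_r\ne0$, then (9) gives $\mu_3/\mu_2=1-2\pi$. Independence of $\nu$ and $Z$ therefore forces the propensity score to be constant. This is why we have proved the version with conditional moments, which also covers propensity scores that vary with $Z$.
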